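# A SHORT PROOF OF THE COMPARISON THEOREM FOR EXTENDED LIPSCHITZ INTEGRANDS, WITH A CORRECTION CONCERNING THE OPTIMAL RECOURSE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(s,\cdot)$ be Lipschitz on a closed set $\Gamma(s)\subset\mathbb R^n$, and let $g(s,\cdot)$ be its extension by infimal convolution. Hiriart-Urruty's comparison theorem concerns a decomposable subspace $\mathcal X$ of $L^p$. Under integrability assumptions, it states that minimizing $I_f$ on $\mathcal X$ subject to $x(s)\in\Gamma(s)$ and minimizing $I_g$ on $\mathcal X$ give the same solutions, and the same value if the first problem is feasible. We prove it from the definitions, by bisection of cubes and monotone convergence, without quoting any selection or interchange theorem. A two-scenario example shows that the multiplier rules stated in the same paper for arbitrary subspaces and for the recourse problem are false. We prove them under additional hypotheses.

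## 0. INTRODUCTION

In [7], Hiriart-Urruty removes the constraint $x(s)\in\Gamma(s)$ from the minimization of

$$I_f(x)=\int_S f(s,x(s))\,d\nu(s)$$

by replacing $f$ with a Lipschitz extension $g$. The central result of that paper, Theorem 2.1, compares the values and the solutions of the two problems over a decomposable space. Its proof applies Rockafellar's rule for interchanging infimum and integral ([11], Theorem 3A) twice. A further measurable selection and a truncation then show that the minimizers of $I_g$ are feasible.

Most of the difficulty lies in the interchange rule, so a proof which quotes it is short only in appearance. The shortest proof of the rule known to us is that of [13], Theorem 14.60; see also [10], Theorem 1. It constructs a function slightly above the pointwise infimum, applies a selection theorem to the resulting level sets, truncates the selection, and passes to the limit. Other proofs paste together members of a countable family of selections [2], [5].

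We truncate first and minimize afterwards. On a cube the minimum is attained, so no tolerance is needed, and bisection finds a measurable minimizer. As the cube grows the minima decrease, and monotone convergence applies. One such sequence serves both problems. Feasibility of the minimizers of $I_g$ is then read from a pointwise inequality. The complete proof consists of Sections 1.1, 1.2 and 2.1.

The ingredients are classical, and only their arrangement is claimed here. The extension formula goes back to McShane [9] and was studied for optimization in [6]. Modifying a fixed function on an increasing sequence of sets is Rockafellar's device [11], and the proof in [2] also ends with monotone convergence. Measurable minimizers are well known to exist [1], [11]. Our bisection is Bolzano's, used as a finite-dimensional form of the successive approximations of [8].

The later Theorems 2.2 and 3.1 of [7] cannot be proved as stated. They rest on a remark there which extends one implication of the comparison theorem to nondecomposable spaces. In Section 3.1 we give a counterexample to the remark and to both theorems. In Section 2.2 we prove the first theorem for those feasible points which minimize $I_g$. In Section 3.2 we prove the second under an error bound on the constraints, with a larger bound on the multiplier.

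## 1. THE EXTENDED INTEGRAND

**1.1. Minima on cubes.** Let $(S,\mathcal S)$ be a measurable space, not necessarily complete, and let $\Gamma:S\rightrightarrows\mathbb R^n$ be measurable with nonempty closed values. The integrand $f(s,\cdot)$ is finite and Lipschitz on $\Gamma(s)$, with least constant $\ell(s)$. Put $\bar f(s,x)=f(s,x)$ for $x\in\Gamma(s)$, and $\bar f(s,x)=+\infty$ otherwise.

As throughout [7] (see §1.2 there), $\bar f$ is assumed *normal*. This means that $\operatorname{epi}\bar f(s,\cdot)$ is closed and that, for each closed $C\subset\mathbb R^{n+1}$, the set of $s$ for which it meets $C$ is measurable.

For a compact cube $Q\subset\mathbb R^n$, put

$$\mu_Q(s)=\min_{x\in Q}\bar f(s,x)\in\,]-\infty,+\infty].$$

The minimum is attained by lower semicontinuity. The function $\mu_Q$ is measurable, because $\mu_Q(s)\le\alpha$ exactly when the epigraph meets $Q\times\{\alpha\}$. For $Q_j=[-j,j]^n$ we write $\mu_j=\mu_{Q_j}$. These functions decrease to

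$$m(s)=\inf_{x\in\Gamma(s)}f(s,x),$$

which is therefore measurable.

**LEMMA 1.1.** *For each compact cube $Q$ there is a measurable $u:S\to Q$ with $\bar f(s,u(s))=\mu_Q(s)$ for all $s$.*

**Proof.** Cut $Q$ into $2^n$ closed cubes of half the side, listed in a fixed order. Keep the first cube $Q'$ with $\mu_{Q'}(s)=\mu_Q(s)$, and repeat the operation on it. At each step, the cube kept is determined by finitely many comparisons of measurable functions, so its centre is measurable in $s$. The centres converge to a measurable $u(s)$. Every cube kept meets the closed set of minimizers of $\bar f(s,\cdot)$ on $Q$, so $u(s)$ belongs to that set. ∎

**1.2. The extension.** Fix a finite measurable function $k>\ell$. The integrand denoted by $f_{\Gamma,k}$ in [7] is

$$g(s,x)=\inf_{u\in\Gamma(s)}\{f(s,u)+k(s)\|x-u\|\}.$$

**PROPOSITION 1.1.** *The integrand $g$ is jointly measurable. The function $g(s,\cdot)$ is finite, is $k(s)$-Lipschitz, and equals $f(s,\cdot)$ on $\Gamma(s)$. Moreover,*

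$$g(s,x)\ge m(s)+k(s)\operatorname{dist}(x,\Gamma(s)).\tag{1.1}$$

**Proof.** If $x\in\Gamma(s)$, the infimum is attained at $u=x$, since $k\ge\ell$. Thus $g(s,\cdot)$ is an infimum of $k(s)$-Lipschitz functions which is finite somewhere, so it is finite and $k(s)$-Lipschitz. Bounding the two terms in the infimum separately gives (1.1). Measurability follows from

$$g(s,x)=\inf_Q\Big\{\mu_Q(s)+k(s)\max_{u\in Q}\|x-u\|\Big\},$$

where $Q$ runs over the cubes with rational vertices. Indeed, each term on the right is at least $g(s,x)$, and cubes shrinking to any given $u\in\Gamma(s)$ yield the reverse inequality. ∎

**1.3. Generalized gradients.** This subsection is not used for the comparison theorem. We fix $s$ and omit it from the notation.

A vector $\delta$ is *tangent* to a closed set $A$ at $a$ if, whenever $a_i\to a$ in $A$ and $t_i\to0^+$, there are $\delta_i\to\delta$ with $a_i+t_i\delta_i\in A$. For $x\in\Gamma$, the generalized gradient $\partial\bar f(x)$ is the set of $x^*$ such that $\langle x^*,d\rangle\le\beta$ for every $(d,\beta)$ tangent to $\operatorname{epi}\bar f$ at $(x,f(x))$. For convex $\bar f$ it is the usual subdifferential. Clarke's derivative

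$$g^\circ(x;d)=\limsup_{y\to x,\ t\to0^+}\frac{g(y+td)-g(y)}{t}$$

is sublinear in $d$ and satisfies $|g^\circ(x;d)|\le k\|d\|$; see [3]. The next statement is part of inclusion (1.4) of [7], which comes from [6]. We include a proof.

**PROPOSITION 1.2.** *If $x\in\Gamma$ and $\langle x^*,d\rangle\le g^\circ(x;d)$ for all $d$, then $x^*\in\partial\bar f(x)$.*

**Proof.** Let $(d,\beta)$ be tangent to the epigraph at $(x,f(x))$, and let $y_i\to x$, $t_i\to0^+$. Choose $u_i\in\Gamma$ with

$$f(u_i)+k\|y_i-u_i\|\le g(y_i)+t_i^2 .$$

Since $g(y_i)\le f(x)+k\|y_i-x\|$, we get

$$(k-\ell)\|u_i-x\|\le2k\|y_i-x\|+t_i^2.$$

Hence $(u_i,f(u_i))\to(x,f(x))$. Tangency supplies $(d_i,\beta_i)\to(d,\beta)$ with $\bar f(u_i+t_id_i)\le f(u_i)+t_i\beta_i$. Therefore

$$g(y_i+t_id)\le\bar f(u_i+t_id_i)+k\|y_i-u_i\|+kt_i\|d-d_i\|\le g(y_i)+t_i\big(t_i+\beta_i+k\|d-d_i\|\big).$$

It follows that $\langle x^*,d\rangle\le g^\circ(x;d)\le\beta$. ∎

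## 2. MINIMIZATION OF THE INTEGRAL FUNCTIONALS

Let $\nu$ be a $\sigma$-finite measure on $(S,\mathcal S)$, and let $\mathcal T$ be the set of measurable $x$ with $x(s)\in\Gamma(s)$ a.e. We work under the hypotheses of [7], with $1\le p\le\infty$ and $1/p+1/q=1$:

- (H1) $\mathcal X$ is a linear subspace of $L^p_{\mathbb R^n}$, and $\mathcal T\subset L^p_{\mathbb R^n}$;
- (H2) $\ell\in L^q$, and $k=\ell+\varepsilon$ with $\varepsilon\in L^q$ strictly positive;
- (H3) $I_f(\bar x)$ is finite for some $\bar x\in\mathcal T$.

By Proposition 1.1, $I_g=I_f$ on $\mathcal T$. By Hölder's inequality, $I_g$ is finite on all of $L^p_{\mathbb R^n}$. Since $m(s)\le g(s,\bar x(s))$, the integral $\int m\,d\nu$ is defined in $[-\infty,+\infty[$.

**2.1. The comparison theorem.** The space $\mathcal X$ is *decomposable* if there are measurable sets $S_j\uparrow S$ such that a member of $\mathcal X$ remains in $\mathcal X$ when it is replaced on $S_j$ by a bounded measurable function. Applying this to $0\in\mathcal X$, we see that $\mathcal X$ contains every bounded measurable function which vanishes outside some $S_j$.

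**THEOREM 2.1** ([7], Theorem 2.1). *Assume (H1)–(H3), and let $\mathcal X$ be decomposable.*

(a) *We have $\inf_{\mathcal X}I_g=\int_S m\,d\nu$. If $\mathcal X\cap\mathcal T\ne\emptyset$, this number is also $\inf_{\mathcal X\cap\mathcal T}I_f$.*

(b) *A function $x_0$ minimizes $I_f$ on $\mathcal X\cap\mathcal T$ if and only if it minimizes $I_g$ on $\mathcal X$.*

**Proof.** (a) By (1.1), both infima are at least $\int m\,d\nu$. Fix $z\in\mathcal X$, and let $u_j$ be the function given by Lemma 1.1 for $Q_j$. Define

$$A_j=\{s\in S_j\mid z(s)\in Q_j,\ \mu_j(s)\le g(s,z(s))\},\qquad x_j=\begin{cases}u_j&\text{on }A_j,\\ z&\text{elsewhere.}\end{cases}$$

The difference $x_j-z$ is bounded and vanishes outside $S_j$, so $x_j\in\mathcal X$. On $A_j$ the value $\mu_j(s)$ is finite, so $x_j(s)\in\Gamma(s)$ and $g(s,x_j(s))=\mu_j(s)$. In particular, $x_j\in\mathcal T$ whenever $z\in\mathcal T$.

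The sets $A_j$ increase and the $\mu_j$ decrease. Hence $g(s,x_j(s))$ is nonincreasing in $j$ and bounded above by the integrable function $g(s,z(s))$. As soon as $s\in S_j$ and $z(s)\in Q_j$, it equals $\min\{\mu_j(s),g(s,z(s))\}$, which tends to $m(s)$. By monotone convergence,

$$I_g(x_j)\downarrow\int_S m\,d\nu .$$

Taking $z=0$ proves the first assertion. Taking $z\in\mathcal X\cap\mathcal T$ proves the second.

(b) If $x_0$ minimizes $I_f$ on $\mathcal X\cap\mathcal T$, then (a) gives $I_g(x_0)=I_f(x_0)=\inf_{\mathcal X}I_g$.

Conversely, let $x_0$ minimize $I_g$ on $\mathcal X$. Then $\int m\,d\nu=I_g(x_0)$ is finite. Since $g\ge m$, we have $g(s,x_0(s))=m(s)$ a.e. Now (1.1) forces $x_0(s)\in\Gamma(s)$ a.e., because $k>0$ and $\Gamma(s)$ is closed. Thus $x_0\in\mathcal X\cap\mathcal T$, and on this set $I_f=I_g$. ∎

**Remark.** The condition $\mathcal X\cap\mathcal T\ne\emptyset$ in (a) is left tacit in [7]. It is necessary, since otherwise the constrained infimum is $+\infty$, whereas $\int m\,d\nu<+\infty$. It does not follow from the other hypotheses: take $S=\,]0,1[$ with Lebesgue measure, $p=1$, $\mathcal X=L^\infty$, $\Gamma(s)=\{s^{-1/2}\}$ and $f=0$. Part (b) holds without it.

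**2.2. Necessary conditions.** We now drop decomposability. Theorem 2.2 of [7] asserts the existence of the multiplier below for every minimizer of $I_f$ on $\mathcal X\cap\mathcal T$. We must assume more. The first two steps of the proof follow Clarke's treatment of integral functionals ([3], §2.7).

**THEOREM 2.2.** *Assume (H1)–(H3). If $x_0\in\mathcal X\cap\mathcal T$ minimizes $I_g$ on $\mathcal X$, there is an $x^*\in L^q_{\mathbb R^n}$ such that*

(a) $\int_S\langle x^*(s),x(s)\rangle\,d\nu(s)=0$ *for all* $x\in\mathcal X$;

(b) $x^*(s)\in\partial\bar f(s,x_0(s))$ *and* $\|x^*(s)\|\le k(s)$ *a.e.*

*Conversely, if every $\bar f(s,\cdot)$ is convex and such an $x^*$ exists for $x_0\in\mathcal X\cap\mathcal T$, then $x_0$ minimizes $I_g$ on $\mathcal X$.*

**Proof.** Put $h(s,d)=g^\circ(s,x_0(s);d)$. This integrand is measurable, since by continuity the upper limit may be taken over rational $t$ and rational $y-x_0(s)$. The functional $I_h$ is finite and sublinear on $E=L^1(k\,d\nu;\mathbb R^n)$, a space which contains $L^p_{\mathbb R^n}$. For $d\in\mathcal X$, Fatou's lemma with the majorant $k\|d\|$ gives

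$$I_h(d)\ge\limsup_{i\to\infty}\ i\,[I_g(x_0+d/i)-I_g(x_0)]\ge0 .$$

By the Hahn–Banach theorem, the zero functional on $\mathcal X$ extends to a linear functional $\Lambda\le I_h$ on $E$. Since $I_h(d)\le\|d\|_E$ and the measure $k\,d\nu$ is $\sigma$-finite, we have $\Lambda(d)=\int\langle x^*,d\rangle\,d\nu$ with $\|x^*\|\le k$ a.e. This proves (a) and the bound in (b).

Test $\Lambda\le I_h$ on $d=1_Ae$, with $e\in\mathbb Q^n$ and $\int_Ak\,d\nu<\infty$. Outside one null set we obtain $\langle x^*(s),e\rangle\le h(s,e)$ for all rational $e$, and hence for all $e$ by continuity. Proposition 1.2 completes (b).

In the convex case, (b) gives, for almost every $s$, all $u\in\Gamma(s)$ and all $x\in\mathbb R^n$,

$$f(s,u)+k(s)\|x-u\|\ge f(s,x_0(s))+\langle x^*(s),x-x_0(s)\rangle .$$

Take the infimum over $u$, integrate along a member of $\mathcal X$, and use (a). ∎

For decomposable $\mathcal X$, Theorem 2.1 supplies the added hypothesis. For convex data, the converse shows that it cannot be weakened.

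## 3. NECESSARY CONDITIONS IN THE MULTISTAGE RECOURSE PROBLEM

**3.1. The problem, and a counterexample.** The measure space is now a probability space $(\Xi,\mathcal B_N,P)$, with increasing $\sigma$-fields $\mathcal B_1\subset\dots\subset\mathcal B_N$. For $\mathcal X$ we take the space of nonanticipative rules,

$$\mathcal N_p=\{u=(u_1,\dots,u_N)\in L^p_{\mathbb R^n}\mid u_t\text{ is }\mathcal B_t\text{-measurable for each }t\}.$$

A rule is *optimal* if it minimizes $I_f$ on $\mathcal N_p\cap\mathcal T$. Theorem 3.1 of [7] asserts that, under (H1)–(H3), every optimal rule $u_0$ admits a $\rho\in L^q_{\mathbb R^n}$ with

$$\rho(\xi)\in\partial\bar f(\xi,u_0(\xi)),\qquad\|\rho(\xi)\|\le k(\xi),\qquad E(\rho_t\mid\mathcal B_t)=0\quad\text{a.s.},\ t=1,\dots,N.\tag{3.1}$$

**Example.** Let $N=2$. The first observation is constant, so $\mathcal B_1$ is trivial. The second is $\sigma=\pm1$, each value having probability $1/2$. With $u_1=(a,b)\in\mathbb R^2$ and $u_2\in\mathbb R$, set

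$$\Gamma(\sigma)=\{(a,b,0)\mid a^2+(b-\sigma)^2\le1\},\qquad f(\sigma,u)=a .$$

Hypotheses (H1)–(H3) hold for every $p$. The two discs meet only at the origin, so $u_0=0$ is the only feasible rule and is optimal. However,

$$\partial\bar f(\sigma,0)=\{(1,-\sigma\lambda,r)\mid\lambda\ge0,\ r\in\mathbb R\}.$$

Every selection $\rho$ of these sets has first coordinate $1$. Hence $E(\rho_1\mid\mathcal B_1)\ne0$, and $\rho$ does not annihilate $\mathcal N_p$. Theorems 2.2 and 3.1 of [7] therefore fail, even with the bound on the multiplier deleted.

The error is in the remark following Theorem 2.1 of [7], according to which $u_0$ should minimize $I_g$ on $\mathcal N_p$. Whatever $k$ is chosen, for small $\tau>0$ we have

$$g(\sigma,(-\tau,0,0))\le-\tau+k(\sigma)\big(1-\sqrt{1-\tau^2}\big)<0=g(\sigma,0).$$

The need for a qualification of the constraints is familiar from the convex theory [12].

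**3.2. Necessary conditions under an error bound.** Consider the following condition.

(R) *There is a constant $c\ge0$ such that each $u\in\mathcal N_p$ admits a $v\in\mathcal N_p\cap\mathcal T$ with $\|u(\xi)-v(\xi)\|\le c\operatorname{dist}(u(\xi),\Gamma(\xi))$ a.s.*

**THEOREM 3.1.** *Assume (H1)–(H3) and (R). Every optimal rule $u_0$ admits a $\rho\in L^q_{\mathbb R^n}$ satisfying (3.1) with the enlarged bound $k=(1+c)\ell+\varepsilon$.*

**Proof.** Form $g$ with this $k$, which still satisfies (H2). Let $u\in\mathcal N_p$, and take $v$ as in (R). Omitting $\xi$, we have almost surely, for every $w\in\Gamma$,

$$f(v)\le f(w)+\ell\,(\|w-u\|+\|u-v\|)\le f(w)+(1+c)\,\ell\,\|w-u\| .$$

Thus $f(v)\le g(u)$, and

$$I_g(u)\ge I_f(v)\ge I_f(u_0)=I_g(u_0).$$

Theorem 2.2 now supplies $\rho$. Testing its conclusion (a) on bounded $\mathcal B_t$-measurable functions placed in the $t$-th component gives $E(\rho_t\mid\mathcal B_t)=0$. ∎

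**Remark.** Condition (R) holds for constraints of the form $u_t\in C_t(\xi,u_{<t})$, where $u_{<t}=(u_1,\dots,u_{t-1})$, provided each $C_t$ has nonempty closed values, is $\mathcal B_t$-measurable in $\xi$, and is $L$-Lipschitz in $u_{<t}$ for the Hausdorff distance.

To see this, choose $v_t$ successively as a $\mathcal B_t$-measurable nearest point to $u_t$ in $C_t(\xi,v_{<t})$. Such a choice exists because this multifunction is closed-valued and $\mathcal B_t$-measurable ([13], Chapter 14). For every $w\in\Gamma(\xi)$,

$$\|u_t-v_t\|\le\|u_t-w_t\|+L\|w_{<t}-v_{<t}\|\le(1+L)\|u-w\|+L\|u_{<t}-v_{<t}\| .$$

Induction on $t$ gives (R), with $c$ depending only on $L$ and $N$. This stage-by-stage correction is the one used by Dentcheva and Ruszczyński [4] under their condition of subregular recourse.

## REFERENCES

[1] L. D. Brown and R. Purves, *Measurable selections of extrema*, Ann. Statist. 1 (1973), p. 902-912.

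[2] M. N. Bùi and P. L. Combettes, *Interchange rules for integral functions*, arXiv:2305.04872.

[3] F. H. Clarke, *Optimization and nonsmooth analysis*, Wiley, New York 1983.

[4] D. Dentcheva and A. Ruszczyński, *Subregular recourse in nonlinear multistage stochastic optimization*, arXiv:2001.06924.

[5] F. Hiai and H. Umegaki, *Integrals, conditional expectations, and martingales of multivalued functions*, J. Multivariate Anal. 7 (1977), p. 149-182.

[6] J.-B. Hiriart-Urruty, *Extension of Lipschitz functions*, J. Math. Anal. Appl. 77 (1980), p. 539-554.

[7] – *Extension of Lipschitz integrands and minimization of nonconvex integral functionals. Applications to the optimal recourse problem in discrete time*, Probab. Math. Statist. 3 (1982).

[8] K. Kuratowski and C. Ryll-Nardzewski, *A general theorem on selectors*, Bull. Acad. Polon. Sci. 13 (1965), p. 397-403.

[9] E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc. 40 (1934), p. 837-842.

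[10] A.-P. Perkkiö and E. Treviño-Aguilar, *Convex integral functionals of càdlàg processes*, arXiv:1812.04086.

[11] R. T. Rockafellar, *Integral functionals, normal integrands and measurable selections*, in: *Nonlinear operators and the calculus of variations*, Lecture Notes in Math. 543, Springer, 1976, p. 157-207.

[12] – and R. J.-B. Wets, *Nonanticipativity and $L^1$-martingales in stochastic optimization problems*, Math. Programming Stud. 6 (1976), p. 170-187.

[13] – and R. J.-B. Wets, *Variational analysis*, Springer, Berlin 1998.
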